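# The Cost of Sharing a Tree in Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Chow–Liu multinet gives each class its own tree, whereas a tree-augmented naive Bayesian (TAN) classifier makes the classes share one. We ask how accurate the best TAN classifier is when two equally likely classes really do follow different trees on $n$ attributes. As the Bayes error tends to zero, the worst-case accuracy tends to exactly $\frac12+\frac1{2(n-1)}$. The loss is governed by degree. If one of the trees has maximum degree $\Delta$, the worst-case fraction of the Bayes advantage that TAN retains in this limit is between $1/(3\Delta)$ and $1/\Delta$, however many attributes and values there are. Even with binary attributes, the multinet can be almost perfect while every TAN classifier is close to guessing. Two augmenting parents per attribute retain at least a quarter of the advantage in the same limit, and three are necessary and sufficient to retain all of it. The guarantees come from exchanging edges between the two trees, which bounds the likelihood ratio by a product of TAN likelihood ratios.

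## 1. Introduction

A Bayesian network classifier models the distribution of the attributes within each class and predicts the most probable class. Friedman, Geiger, and Goldszmidt (1997) recommended two classifiers of this kind. The *Chow–Liu multinet* fits a separate tree to each class (Chow & Liu, 1968). The *TAN* classifier fits one tree for all classes and lets only its parameters depend on the class.

The multinet is the more general model, but the generality made little difference in their experiments. On 25 data sets, the smoothed versions of the two classifiers never differed by more than 3.3 percentage points. This suggests a question: if each class really has its own tree, must some shared tree classify almost as well?

There are reasons to expect so. The two trees have at most $2n-2$ edges, and a shared tree can keep half of them. Parity, the usual example against low-order models, is unavailable, because a tree distribution is determined by its pairwise marginals. Moreover, when the Bayes error is exactly zero, some TAN classifier is perfect (Section 2).

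The answer is nevertheless no. Define the *advantage* of a classifier as twice its accuracy minus one. We show that, as the Bayes advantage tends to $1$, the worst-case advantage of the best TAN classifier tends to exactly $1/(n-1)$. Here both the tree and the parameters may be chosen with full knowledge of the distribution. The obstruction is that evidence about the class can reside in a *pair* of edges, one from each tree, and a forest may have room for only one such pair.

A loss this large requires vertices of high degree in both trees. If either tree has maximum degree $\Delta$, the worst-case advantage is of order $1/\Delta$. To prove the guarantee, we first adjust the two class distributions until their single-attribute marginals agree. We then trade edges between their trees, using the exchange property of spanning trees. Each trade yields a TAN classifier, and one of these must be good. The tree found in this way can be very different from the maximum likelihood tree.

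Section 2 gives the definitions. Section 3 proves the guarantees, and Section 4 gives the matching examples, including one with binary attributes. Section 5 allows more than one augmenting parent. Section 6 discusses earlier work and what remains open, and Section 7 concludes. Appendix A states the standard results that we use.

## 2. Multinets and augmented networks as classifiers

Let $A_1,\dots,A_n$ be attributes with finite domains, where $n\ge3$, and let $\mathbf a=(a_1,\dots,a_n)$ denote an instance. The class $C$ is uniform on $\{0,1\}$. The attributes have distribution $P$ in class 0 and $Q$ in class 1. We call $(P,Q)$ a *multinet* if $P$ is a Bayesian network on a spanning tree $S$ and $Q$ is a Bayesian network on a spanning tree $T$. We identify graphs with their sets of undirected edges.

The *degree* $\Delta$ of the multinet is the smaller of the maximum degrees of $S$ and $T$. Renaming the classes if necessary, we assume that it is the maximum degree of $S$. Logarithms are natural.

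A classifier is described by the set $D$ of instances that it assigns to class 1. Its *advantage* is $Q(D)-P(D)$, and its accuracy is $\frac12(1+Q(D)-P(D))$. The largest advantage of any classifier is the total variation distance $\beta$ between $P$ and $Q$. We write

$$\varepsilon=1-\beta=\sum_{\mathbf a}\min\{P(\mathbf a),Q(\mathbf a)\},$$

so the Bayes error is $\varepsilon/2$.

In an *augmented naive Bayesian network* $B$, the class is a root and a parent of every attribute. The other parents of an attribute are its *augmenting parents*. We allow arbitrary positive parameters, including the class prior. The network predicts class 1 when its *log odds* $\log\bigl(P_B(1,\mathbf a)/P_B(0,\mathbf a)\bigr)$ is positive. Let $\alpha_d$ be the largest advantage of such a network with at most $d$ augmenting parents per attribute. Thus $\alpha_1$ is the advantage of the best TAN classifier.

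Both $\alpha_d$ and $\beta$ are maxima of $Q(D)-P(D)$ over fixed finite families of sets, so they are continuous in $(P,Q)$. When proving lower bounds on $\alpha_d$, we may therefore perturb the conditional probability tables and assume that $P$ and $Q$ are positive.

For a graph $G$ on the attributes, a *$G$-score* is a function

$$s(\mathbf a)=\sum_v f_v(a_v)+\sum_{uv\in G}f_{uv}(a_u,a_v).$$

The log odds of a TAN classifier is an $F$-score for some forest $F$. We need a converse, which for forests is due to Varando, Bielza, and Larrañaga (2015). A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. The 1-degenerate graphs are the forests.

**LEMMA 1** *If $G$ is $d$-degenerate, every $G$-score is the log odds of an augmented network with at most $d$ augmenting parents per attribute.*

**Proof:** Make the earlier neighbors of each attribute its augmenting parents. Let $v$ be the last attribute, and write $s=s'+h$, where $h$ collects the terms that involve $a_v$. The uniform average of $h$ over $a_v$ is a constant plus functions of single parents. Moving this average into $s'$, we may assume that it is zero.

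For each assignment to the parents, $h$ now vanishes identically or takes both signs. Hence some positive distribution $p$ on the values of $A_v$ satisfies $\sum_{a_v}p(a_v)e^{h}=1$. Use $p$ in class 0 and $pe^h$ in class 1. This contributes $h$ to the log odds. Continue with $s'$, and absorb the final constant in the class prior. ■

Let $s$ be such a score, and let $\varphi$ be nondecreasing with values in $[0,K]$. Each set $\{\varphi(s)>t\}$ has the form $\{s>t'\}$ and so has advantage at most $\alpha_d$. Integrating over $t\in[0,K]$ gives

$$\mathbb E_Q\,\varphi(s)-\mathbb E_P\,\varphi(s)\le K\alpha_d. \tag{1}$$

Lemma 1 also settles the case $\varepsilon=0$. Count the edges of $S$ whose pair of values has probability zero under $P$. This $S$-score vanishes exactly on the support of $P$, so $\alpha_1=1$.

## 3. Building TAN classifiers from two trees

Throughout this section, $P$ and $Q$ are positive.

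### 3.1. Exchanging edges

An *exchange* is a pair $(S',T')$ with $S'\subseteq S$, $T'\subseteq T$, and $|S'|=|T'|$, such that $(S\setminus S')\cup T'$ is a spanning tree. The pair $(S,T)$ is itself an exchange. The following refinement property is standard; see Greene and Magnanti (1975).

**LEMMA 2** *Let $(S',T')$ be an exchange. For every partition of one of its two sets, there is a partition of the other such that corresponding parts form exchanges.*

**Proof:** By induction, it suffices to treat two parts. Contract $S\setminus S'$ in the graphic matroid of the complete graph. Both $S'$ and $T'$ are bases of the resulting matroid. Given either of the partitions $S'=S_1\cup S_2$ and $T'=T_1\cup T_2$, Fact A.1 supplies the other so that $S_2\cup T_1$ and $S_1\cup T_2$ are bases. This says that $(S_1,T_1)$ and $(S_2,T_2)$ are exchanges. ■

A *$d$-splitting of size $m$* is a list of exchanges $(S_1,T_1),\dots,(S_m,T_m)$ such that the $S_j$ partition $S$, the $T_j$ partition $T$, and each graph $S_j\cup T_j$ is $d$-degenerate. Empty parts are allowed.

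**LEMMA 3** *There are 1-splittings of sizes $n-1$ and $3\Delta$.*

**Proof:** For the first, partition $S$ into single edges and apply Lemma 2. Each $S_j\cup T_j$ has at most two edges and is a forest.

For the second, partition the tree $S$ into $\Delta$ matchings and apply Lemma 2. Consider one resulting exchange $(M,T')$, and contract the edges of the matching $M$. The edges of $T'\setminus M$ become a loopless multigraph. Any $t\ge2$ of its vertices come from at most $2t$ original vertices, so they span at most $2t-1\le3(t-1)$ edges.

By Fact A.2, this multigraph can be partitioned into three forests. Adding $T'\cap M$ to the first gives a partition $T'=T'_1\cup T'_2\cup T'_3$ in which each $M\cup T'_i$ is a forest. Apply Lemma 2 once more to divide $M$ among these three parts. ■

### 3.2. The exchange procedure

Given a $d$-splitting of size $m\ge2$, the procedure `Exchange` has four steps.

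1. Among the functions $u(\mathbf a)=\sum_v u_v(a_v)$, find one that minimizes
$$\Phi(u)=(m-1)\log\mathbb E_P\,e^{-u}+\log\mathbb E_Q\,e^{(m-1)u}.$$

2. Form the distributions $P'\propto Pe^{-u}$ and $Q'\propto Qe^{(m-1)u}$.

3. For each $j$, let $R_j$ be the distribution on the tree $(S\setminus S_j)\cup T_j$ that has the pairwise marginals of $P'$ on $S\setminus S_j$ and those of $Q'$ on $T_j$.

4. Among the classifiers $\{R_j/P>t\}$, over all $j$ and $t$, return one with the largest advantage.

**LEMMA 4** *The distributions $R_j$ are well defined, each $\log(R_j/P)$ is an $(S_j\cup T_j)$-score, and at every instance*

$$\frac QP\le\prod_{j=1}^m\frac{R_j}{P}. \tag{2}$$

**Proof:** Adding a constant to $u$ does not change $\Phi$. Since $P$ and $Q$ are positive, $\Phi(u)\ge(m-1)(\max u-\min u)-c$ for a constant $c$ that does not depend on $u$. A minimizer therefore exists, and it satisfies $\Phi(u)\le\Phi(0)=0$.

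The derivative of $\Phi$ with respect to $u_v(a_v)$ is $(m-1)\bigl(Q'(a_v)-P'(a_v)\bigr)$. Hence $P'$ and $Q'$ have the same single-attribute marginals, which we call $\mu_v$. They still factorize over $S$ and $T$, so

$$P'=\prod_v\mu_v\prod_{e\in S}p_e,\qquad Q'=\prod_v\mu_v\prod_{e\in T}q_e,$$

where $p_{vw}=P'(a_v,a_w)/\bigl(\mu_v(a_v)\mu_w(a_w)\bigr)$ and $q_{vw}$ is defined in the same way from $Q'$. Set

$$R_j=\prod_v\mu_v\prod_{e\in S\setminus S_j}p_e\prod_{e\in T_j}q_e.$$

Both $\mu_wp_{vw}$ and $\mu_wq_{vw}$ are conditional distributions of $a_w$ given $a_v$. Rooting the tree $(S\setminus S_j)\cup T_j$ therefore exhibits $R_j$ as a Bayesian network with the required marginals. Also,

$$\frac{R_j}P=\frac{P'}P\cdot\frac{\prod_{e\in T_j}q_e}{\prod_{e\in S_j}p_e},$$

whose logarithm is an $(S_j\cup T_j)$-score.

Finally, each $p_e$ occurs in $m-1$ of the $R_j$, and each $q_e$ occurs in one. Thus

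$$\prod_jR_j=(P')^{m-1}Q'=e^{-\Phi(u)}P^{m-1}Q\ge P^{m-1}Q.\qquad■$$

Each factor on the right of (2) has mean 1 in class 0, so it is seldom large there. When the classes are well separated, the product is usually very large in class 1, and so at least one factor is large. The next theorem quantifies this.

**THEOREM 1** *If a multinet has a $d$-splitting of size $m\ge2$, then*

$$\alpha_d\ge\frac{1-2\varepsilon^{1/(m+1)}}{m}\qquad\text{and}\qquad\alpha_d\ge\frac{\beta^2}{m(2m+3)}.$$

*In particular, both bounds hold for TAN with $m=\min\{n-1,3\Delta\}$.*

**Proof:** Write $r_j=R_j/P$ and $\lambda=Q/P$, and fix $\kappa\ge1$. At every instance,

$$\frac1m\sum_j\min\{r_j,m\kappa\}\ge\min\{\kappa,\lambda^{1/m}\}.$$

This is immediate if some $r_j\ge m\kappa$. Otherwise it follows from (2) and the inequality of arithmetic and geometric means. By (1) and $\mathbb E_P\,r_j=1$, we have $\mathbb E_Q\min\{r_j,m\kappa\}\le1+m\kappa\alpha_d$. Therefore

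$$\mathbb E_Q\min\{\kappa,\lambda^{1/m}\}\le1+m\kappa\alpha_d. \tag{3}$$

For the first bound, take $\kappa=\varepsilon^{-1/(m+1)}$. On the set $\{\lambda<\kappa^m\}$ we have $Q\le\kappa^m\min\{P,Q\}$, so this set has $Q$-probability at most $\kappa^m\varepsilon=1/\kappa$. The left side of (3) is thus at least $\kappa-1$, which gives $m\alpha_d\ge1-2/\kappa$.

For the second bound, take $\kappa=1+3/(2m)$. Since $\lambda^{1/m}\ge1+(\log\lambda)/m$, inequality (3) gives

$$\mathbb E_Q\min\{\tfrac32,\log\lambda\}\le\tfrac12m(2m+3)\,\alpha_d.$$

Put $y=1-1/\lambda<1$ and $y_+=\max\{y,0\}$. Then $\min\{\frac32,\log\lambda\}\ge y+\frac12y_+^2$. Since $\mathbb E_Q\,y=0$ and $\mathbb E_Q\,y_+=\beta$, the left side is at least $\beta^2/2$.

The last assertion follows from Lemma 3. ■

The proof applies (1) only to the ratios $R_j/P$. The classifier returned by `Exchange` therefore attains both bounds.

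### 3.3. Trees with a common order

The second bound of Theorem 1 is quadratic in $1/m$. It becomes linear if the trees have a *common order*, that is, if they can be rooted and the attributes listed so that every attribute follows its parent in both trees.

**THEOREM 2** *If the trees have a common order, then $\alpha_1\ge\beta^2/(2m)$, where $m=\min\{n-1,3\Delta\}$.*

**Proof:** The first attribute is the root of both trees. Every other attribute $v$ has an edge $e_v\in S$ and an edge $f_v\in T$ leading to its two parents. Repeat the proof of Lemma 3, but in place of Lemma 2 simply keep $e_v$ and $f_v$ together. This partitions the nonroot attributes into sets $U_1,\dots,U_m$ such that each $\{e_v,f_v:v\in U_j\}$ is a forest. Add the root to $U_1$, and define

$$r_j=\prod_{v\in U_j}\frac{Q(a_v\mid\text{parent of }v\text{ in }T)}{P(a_v\mid\text{parent of }v\text{ in }S)}.$$

Each $\log r_j$ is a forest score, and $\prod_jr_j=Q/P$. Because of the common order, $P\prod_{j\in J}r_j$ is a Bayesian network for every $J\subseteq\{1,\dots,m\}$. The average of these $2^m$ distributions is

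$$R=P\prod_j\frac{1+r_j}2=Q\prod_j\frac{1+1/r_j}2.$$

Put $\varphi_j=r_j/(1+r_j)$. Using $\log x\le x-1$ and then (1), we obtain

$$\begin{aligned}\mathrm{KL}(Q\|R)+\mathrm{KL}(P\|R)&=\sum_j\bigl(\mathbb E_Q\log(2\varphi_j)+\mathbb E_P\log(2-2\varphi_j)\bigr)\\&\le2\sum_j(\mathbb E_Q\,\varphi_j-\mathbb E_P\,\varphi_j)\le2m\alpha_1.\end{aligned}$$

By Pinsker's inequality, the left side is at least $2\,\mathrm{TV}(Q,R)^2+2\,\mathrm{TV}(P,R)^2\ge\beta^2$. ■

## 4. Multinets on which TAN fails

### 4.1. Two small problems

We begin with a standard sandwiching argument. A *rectangle* is a Cartesian product of two sets.

**LEMMA 5** *Let $\mu=\mu_1\times\mu_2$ and $\nu$ be distributions of a pair $(x,z)$ that differ by at most $\gamma\in(0,1]$ on every rectangle. Then they differ by at most $3\sqrt\gamma$ on every set $D=\{f(x)+g(z)>0\}$.*

**Proof:** The sections $D_x=\{z:(x,z)\in D\}$ are nested. Divide $[0,1]$ into $K=\lceil\gamma^{-1/2}\rceil$ equal intervals, and group the values $x$ by the interval that contains $\mu_2(D_x)$. Replacing each section by the smallest or the largest in its group gives sets $D^-\subseteq D\subseteq D^+$. Each of $D^-$ and $D^+$ is a disjoint union of at most $K$ rectangles, and $\mu(D^+\setminus D^-)\le1/K$. Hence $|\nu(D)-\mu(D)|\le K\gamma+1/K\le3\sqrt\gamma$. ■

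In the next two problems, each attribute takes values in $\{-1,1\}^k$, and vectors are multiplied coordinatewise. The vectors $Y$, $\sigma$, and $\xi$ are independent and have independent coordinates, and $Y$ is uniform.

- *The pair problem* has attributes $Y$ and $X=Y\sigma$. The coordinates of $\sigma$ have mean $0$ in one class and mean $k^{-1/3}$ in the other.

- *The triple problem* has attributes $Y$, $X=Y\sigma$, and $Z$. In both classes, $\Pr(\sigma_i=-1)=\delta=k^{-2/3}$ and $\Pr(\xi_i=-1)=1/4$. In class 0 we set $Z=Y\xi$, and in class 1 we set $Z=X\xi$. The two trees are thus $\{XY,YZ\}$ and $\{XY,XZ\}$.

**LEMMA 6** *As $k\to\infty$, the Bayes error of both problems tends to zero. So does the largest advantage of a classifier $\{s>0\}$, where $s$ has the form $f(X)+g(Y)$ in the pair problem, or one of the forms $f(X,Y)+g(Y,Z)$ and $f(X,Y)+g(X,Z)$ in the triple problem.*

**Proof:** In the pair problem, $\langle X,Y\rangle$ has mean $0$ or $k^{2/3}$ and variance at most $k$. In the triple problem, $\langle Z,X-Y\rangle$ has mean $-k\delta$ or $k\delta$ and variance at most $4k\delta$, where $k\delta\to\infty$. Chebyshev's inequality gives the first claim.

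In the pair problem, $X$ and $Y$ are uniform in both classes and independent in one. By Fact A.3, the classes differ by at most $k^{-1/3}$ on rectangles, so Lemma 5 applies.

In the triple problem, consider $s=f(X,Y)+g(Y,Z)$ and put $\tau=ZY$. In both classes, $Y$ is independent of $(\sigma,\tau)$. Given $Y$, the score is a function of $\sigma$ plus a function of $\tau$.

In class 0, $\tau=\xi$ is independent of $\sigma$. In class 1, $\tau=\sigma\xi$, so $\Pr(\tau_i=-1)=\frac14+\frac\delta2$. The Kullback–Leibler divergence between the two laws of $\tau$ is at most $4k\delta^2/3$, so their total variation distance is at most $\delta\sqrt k$. In class 1 we also have

$$\mathrm{Cov}(\sigma_i,\tau_i)=\tfrac12\mathrm{Var}(\sigma_i),\qquad\mathrm{Var}(\sigma_i)\le4\delta,\qquad\mathrm{Var}(\tau_i)\ge\tfrac34,$$

so the correlation of $\sigma_i$ and $\tau_i$ is at most $2\sqrt\delta$.

By Fact A.3, the two laws of $(\sigma,\tau)$ differ on rectangles by at most $\sqrt\delta+\delta\sqrt k$, which tends to zero. Lemma 5 shows that the absolute value of the advantage tends to zero, uniformly in $f$ and $g$. Interchanging $X$ and $Y$ interchanges the classes, which handles the other form. ■

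The triple problem already shows that likelihood can select the wrong tree. The `Construct-TAN` procedure of Friedman et al. (1997) chooses a maximum spanning tree for the weights $I(A_u;A_v\mid C)$.

**COROLLARY 1** *For every $\eta>0$, there is a multinet on three attributes with $\alpha_1\ge1-\eta$ on which `Construct-TAN`, given the true distribution, selects a tree whose advantage is at most $\eta$ for all parameters.*

**Proof:** Take the triple problem with $k$ large, and let $h$ be the binary entropy function. The edge $XY$ has weight $k(\log2-h(\delta))$, and the other two edges have weight at most $k(\log2-h(1/4))$. So $XY$ is selected, and Lemma 6 applies. On the other hand, $\langle Z,X-Y\rangle$ is a score on the tree $\{XZ,YZ\}$. ■

### 4.2. Two stars

We combine small problems by means of a *mode* $J$, which is uniform on a finite set and independent of the class. Each attribute consists of a copy of $J$ and a vector in $\{-1,1\}^k$. The mode names two or three *active* attributes, whose vectors are drawn from a small problem. All other vectors are constant.

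Every attribute reveals $J$, so a class factorizes over a tree if it does so within each mode. The advantage of a classifier is the average of its advantages in the modes. Within a mode, a term of a score that involves an inactive attribute reduces to a function of at most one active attribute.

**THEOREM 3** *For $2\le\Delta\le n-1$ and $\eta>0$, there is a multinet on $n$ attributes, with both trees of maximum degree $\Delta$, such that $\beta\ge1-\eta$ and $\alpha_1\le1/\Delta+\eta$.*

**Proof:** Take attributes $X,Y,Z_1,\dots,Z_{\Delta-1}$. Let $S$ be the star centered at $Y$ and $T$ the star centered at $X$. Any remaining attributes are constant and hang from $Z_1$ as a path in both trees.

Use $\Delta$ modes. Mode 0 runs the pair problem on $X,Y$, and mode $j\ge1$ runs the triple problem on $X,Y,Z_j$. This is a multinet on $S$ and $T$, and $\beta\to1$ as $k\to\infty$.

Say that a forest $F$ *covers* mode 0 if it contains $XY$, and covers mode $j\ge1$ if it contains both $XZ_j$ and $YZ_j$. Each covered mode supplies a different path from $X$ to $Y$, so $F$ covers at most one mode. By Lemma 6, for large $k$ every $F$-score has advantage at most $\eta$ in every mode that $F$ does not cover. ■

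We can now answer the question of the introduction. Let $w(n,\Delta)$ be the limit, as $\eta\downarrow0$, of the infimum of $\alpha_1$ over multinets with $n$ attributes, degree at most $\Delta$, and $\beta\ge1-\eta$. The limit exists by monotonicity.

**COROLLARY 2** *For $2\le\Delta\le n-1$,*

$$\max\Bigl\{\frac1{n-1},\frac1{3\Delta}\Bigr\}\le w(n,\Delta)\le\frac1\Delta.$$

*In particular, $w(n,n-1)=1/(n-1)$. Over all multinets on $n$ attributes, the limiting worst-case accuracy of the best TAN classifier is exactly $\frac12+\frac1{2(n-1)}$.*

**Proof:** Combine the first bound of Theorem 1 with Theorem 3. ■

The splitting of size $n-1$ produces classifiers with at most two augmenting edges. Thus a full tree has no better limiting worst-case guarantee than two edges do.

### 4.3. Binary attributes

Theorem 3 uses large domains. We can replace them by many independent blocks of binary attributes. Evidence about the class occurs in a few random blocks, and a TAN classifier that tries to collect it also collects noise from the others.

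**THEOREM 4** *There is an absolute constant $c$ with the following property. For every integer $L\ge2$ and every $K\in[1,L]$, there is a multinet on $n=L^{13}(L+2)$ binary attributes, with degree $L+1$ and a common order, such that*

$$\varepsilon\le e^{-K/50}\qquad\text{and}\qquad\alpha_1\le cK/L.$$

**Proof:** Take $N=L^{13}$ independent blocks, and put $\delta=K/N$. A block has attributes $X,Y,Z_1,\dots,Z_L$ with values in $\{0,1\}$. With probability $\delta$ it is *marked*, meaning that $(X,Y)=(1,0)$. Otherwise $X=Y$, and this value is uniform. Given $(X,Y)$, the $Z_l$ are independent, with

$$\Pr(Z_l=1)=\frac{1+Y}{4L}\ \text{ in class 0},\qquad\Pr(Z_l=1)=\frac{1+X}{4L}\ \text{ in class 1}.$$

Each block is a star centered at $Y$ in class 0 and at $X$ in class 1. Join the $X$'s into a path by edges that carry no dependence. The degree is then $L+1$, and listing the $X$'s, the $Y$'s, and the $Z$'s in turn gives a common order.

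*The Bayes error.* Let $\rho$ be the Bhattacharyya coefficient of the Bernoulli laws with means $1/(4L)$ and $1/(2L)$. Then $1-\rho\ge(\sqrt2-1)^2/(8L)$, so $\rho^L\le49/50$. Hence

$$\varepsilon\le\sum_{\mathbf a}\sqrt{P(\mathbf a)Q(\mathbf a)}=(1-\delta+\delta\rho^L)^N\le e^{-K/50}.$$

*Reduction to a sum over blocks.* Let $s$ be an $F$-score for a forest $F$. It is a multilinear polynomial whose quadratic monomials are edges of $F$. Call two blocks adjacent if an edge of $F$ joins them. This graph has fewer than $N(L+2)$ edges. An optimal coloring has an edge between every two colors, so it uses $\chi=O(\sqrt{NL})$ colors.

We pass from $P$ to $Q$ by switching the laws of the blocks, one color at a time. Let $I$ be the set of blocks of one color, and condition on all blocks outside $I$. Then $s$ is a constant plus $\sum_{b\in I}h_b$, where $h_b$ is a forest score on block $b$. We show that switching the blocks of $I$ changes $\Pr(s>0)$ by at most

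$$O\bigl(\delta|I|/L+\delta L^2\sqrt{|I|}\bigr). \tag{4}$$

Summing (4) over the colors and using the Cauchy–Schwarz inequality then gives

$$\alpha_1=O\bigl(\delta N/L+\delta L^2\sqrt{\chi N}\bigr)=O\bigl(K/L+KL^{9/4}N^{-1/4}\bigr)=O(K/L).$$

*The noise from one block.* Call a configuration of a block *plain* if $X=Y$ and at most two of the $Z_l$ equal 1. In either class, each plain configuration has probability at least $1/(128L^2)$. Let $w_b$ be the difference between the largest and smallest values of $h_b$ on plain configurations. Then $h_b$ falls in any given interval of length less than $w_b$ with probability at most $1-1/(128L^2)$.

*The signal from one block.* Since $F$ has no cycle, at most one $Z_l$ in a block is adjacent to both $X$ and $Y$. Call it *exceptional*, choosing one arbitrarily if there is none.

Every monomial of $h_b$ that contains a nonexceptional $Z_l$ has a coefficient of absolute value at most $2w_b$. Indeed, the coefficients of $Z_l$ and $Z_lZ_{l'}$ are first and second differences of $h_b$ at plain configurations with $X=Y=0$. At most one of $XZ_l$ and $YZ_l$ is present, and its coefficient is

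$$\bigl[h_b(1,1,\mathbf e_l)-h_b(1,1,\mathbf 0)\bigr]-\bigl[h_b(0,0,\mathbf e_l)-h_b(0,0,\mathbf 0)\bigr],$$

where $\mathbf e_l$ is the $l$th unit vector. There are at most $(L-1)+(L+1)=2L$ such monomials. Changing the nonexceptional $Z_l$ therefore changes $h_b$ by at most $4Lw_b$, even in a marked block.

*Proof of (4).* Switch the blocks of $I$ one at a time, in decreasing order of $w_b$, and let $b$ be the $r$th. Couple its two laws so that they have the same $(X,Y)$ and coincide when the block is unmarked. When it is marked, let the exceptional attribute agree except with probability $1/(4L)$.

Suppose that the block is marked and the exceptional attribute agrees. If $w_b=0$, the prediction does not change. Otherwise it changes only if $s-h_b$ lies in an interval of length $4Lw_b$ that is determined by the two coupled configurations.

The variable $s-h_b$ is independent of these configurations. It is a sum of independent terms that includes the $r-1$ earlier blocks $b'$, each with $w_{b'}\ge w_b$. By Fact A.4, it lies in any interval of length $w_b/2$ with probability $O(L/\sqrt r)$; for $r=1$ this is trivial. It therefore lies in the longer interval with probability $O(L^2/\sqrt r)$.

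The $r$th switch thus changes $\Pr(s>0)$ by $O(\delta/L+\delta L^2/\sqrt r)$. Summing over $r$ gives (4). ■

Taking $K=50\log n$ for large $L$ gives Bayes error below $1/n$, while the best TAN classifier has accuracy $\frac12+O(n^{-1/14}\log n)$.

Taking $K$ constant shows that Theorem 2 has the right order in $\Delta$. Fix $\beta_0\in(0,1)$, and consider multinets with a common order, degree at most $\Delta$, and $\beta\ge\beta_0$. The infimum of $\alpha_1$ over them is $\Theta(1/\Delta)$, whether or not the attributes are required to be binary.

## 5. Beyond one augmenting parent

Networks with at most $d$ augmenting parents are the limited dependence classifiers of Sahami (1996). With a second parent, the guarantee no longer depends on $n$ or $\Delta$.

**THEOREM 5**

(a) *Every multinet satisfies $\alpha_2\ge(1-2\varepsilon^{1/5})/4$ and $\alpha_2\ge\beta^2/44$.*

(b) *Every multinet satisfies $\alpha_3=\beta$. If it is positive, three augmenting parents suffice to reproduce its class posterior exactly.*

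(c) *For every $\eta>0$, some multinet on four attributes has $\beta\ge1-\eta$ and $\alpha_2\le5/6+\eta$.*

**Proof:** Form the multigraph consisting of $S$ and $T$, with common edges counted twice. Any $t$ vertices span at most $2t-2$ edges, so one of them has degree at most three among them. Removing such vertices repeatedly gives an order in which every vertex has at most three edges to earlier vertices.

(a) If a vertex has three such edges, two belong to the same tree; select such a pair. The selected pairs are disjoint. We can therefore color the edges of each tree with two colors so that every selected pair receives both.

Apply Lemma 2 first to the coloring of $S$, and then, within each resulting exchange, to the coloring of $T$. None of the four exchanges contains both edges of a selected pair. They form a 2-splitting of size four, and Theorem 1 applies.

(b) In the positive case, $\log(Q/P)$ is a score on the 3-degenerate graph $S\cup T$, so Lemma 1 applies. The equality $\alpha_3=\beta$ extends by continuity.

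(c) Let $S=\{12,23,34\}$ and $T=\{13,14,24\}$. Use six modes, one for each pair of attributes. In each mode, that pair runs the pair problem and is dependent in the class whose tree contains it. This is a multinet, and $\beta\to1$ as $k\to\infty$.

Consider a network with at most two augmenting parents per attribute. The last attribute $v$ in a topological order has no children, and some other attribute $u$ is not its parent. No conditional probability table involves both $u$ and $v$. In mode $uv$, the log odds therefore has the form $f(A_u)+g(A_v)$, and by Lemma 6 its advantage there is at most $\eta$ for large $k$. ■

## 6. Discussion

### 6.1. Related work

Jaeger (2003) and Varando et al. (2015) describe the decision functions that Bayesian network classifiers represent exactly. Ekdahl and Koski (2006) bound the accuracy lost when the class distributions are replaced by approximations. Pernkopf and Bilmes (2005) compare TAN and multinets experimentally under generative and discriminative training. Tan, Sanghavi, Fisher, and Willsky (2010) learn a separate tree for each of two classes with a discriminative objective. We know of no earlier determination of the worst-case accuracy of a shared tree on multinet data.

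The closest theoretical work is by Daskalakis and Pan (2017). They show that two tree distributions factorize over one network with five parents per attribute. They deduce that some six attributes carry a $1/n$ fraction of the squared Hellinger distance. Their tests are general functions of these six attributes and need not be TAN classifiers. Their network preserves both joint distributions, whereas Theorem 5 shows that three parents is the exact requirement for preserving the posterior.

For tree-structured Ising models, Choo, Dagan, Daskalakis, and Kandiros (2022) bound total variation distance in terms of pairwise marginals, with a loss polynomial in $n$. No bound of that kind can be uniform in the domain sizes. In the triple problem, all pairwise marginals approach each other while $\beta\to1$. Theorem 1 holds for all domains, and for bounded degree it does not depend on $n$.

Several ingredients of our proofs have precedents. The first step of `Exchange` uses the mechanism behind the tree-reweighted bounds of Wainwright, Jaakkola, and Willsky (2005), in which minimizing a sum of log partition functions makes marginals agree. One coordinate of the triple problem is a familiar hard case in tree learning, in which a vertex may attach to either end of a strong edge (Daskalakis & Pan, 2021). Boix-Adserà, Bresler, and Koehler (2021) give a different example in which the maximum likelihood tree predicts poorly.

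### 6.2. Limitations and open questions

The results concern two classes and known distributions. They do not address estimation from samples, and the parameters produced by `Exchange` are generally not frequency estimates. The exact constant in Corollary 2 is established with domains that grow as the Bayes error shrinks.

Three gaps remain. The bounds on $w(n,\Delta)$ differ by up to a factor of three. For two augmenting parents, the limiting worst-case advantage is only known to lie between $1/4$ and $5/6$. Finally, at a fixed Bayes error and without a common order, the worst-case TAN advantage lies between order $1/\Delta^2$ and order $1/\Delta$.

## 7. Conclusions

Making two classes share a tree can cost almost all of the Bayes advantage. For nearly separable classes, the worst-case fraction that survives is exactly $1/(n-1)$, and it is of order $1/\Delta$ when one tree has maximum degree $\Delta$. A second augmenting parent restores a constant fraction, and a third restores the posterior. The observed agreement between TAN and Chow–Liu multinets therefore depends on properties of the data beyond each class being a tree.

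## Appendix A

### Standard results used in the proofs

**Fact A.1** (Greene, 1973). Let $B$ and $B'$ be bases of a matroid, and let $U\subseteq B$. There is $U'\subseteq B'$ such that $(B\setminus U)\cup U'$ and $(B'\setminus U')\cup U$ are both bases. Necessarily $|U'|=|U|$.

**Fact A.2** (Nash-Williams, 1964). The edges of a loopless multigraph can be partitioned into $r$ forests if every set of $t\ge2$ vertices spans at most $r(t-1)$ edges.

**Fact A.3** (Witsenhausen, 1975). Let $(U_i,V_i)$, $1\le i\le k$, be independent copies of a pair of binary variables with correlation coefficient $\rho$. For all real functions $f$ and $g$ of the vectors $U$ and $V$,

$$|\mathrm{Cov}(f(U),g(V))|\le|\rho|\sqrt{\mathrm{Var}f(U)\,\mathrm{Var}\,g(V)}.$$

In particular, the joint law and the product of its marginals differ by at most $|\rho|/4$ on rectangles.

**Fact A.4** (Kolmogorov–Rogozin inequality; Rogozin, 1961). There is an absolute constant $c_0$ with the following property. Let $W_1,\dots,W_r$ be independent, and let $\ell,p>0$. Suppose that each $W_i$ lies in any given closed interval of length $\ell$ with probability at most $1-p$. Then their sum lies in any such interval with probability at most $c_0/\sqrt{rp}$. By conditioning, the bound persists when further independent terms are added.
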